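\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dd}{{\rm d}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal PAC-Bayesian Bounds for Hostile Data\\ and Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Alquier and Guedj showed that one moment of the empirical risk suffices for a
PAC-Bayesian bound, however dependent and heavy-tailed the data are. The price is an
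$f$-divergence, and with it a sample size exponential in the dimension $d$. We prove that
convexity of the loss removes this price, and we determine what remains. Suppose only that,
at each fixed parameter, the empirical risk is within $\varepsilon$ of the risk with
probability $1-\eta$. Once $\eta$ is slightly below $1/d$, the mean of the Gibbs posterior
with a log-concave prior satisfies the usual Kullback-Leibler oracle inequality. For
$\eta\lesssim d^{-2}$ it achieves excess risk of order $\varepsilon\,(1+d/\log(1/\eta))$,
and we show that this is the minimax rate. Empirical risk minimization can fail even when
$\varepsilon$ and $\eta$ are exponentially small. For heavy-tailed time series under
pairwise mixing, the rate $n^{-1/(d+2)}$ becomes $n^{-1/2}$, with a constant polynomial in
$d$. The proof replaces the change of measure by an isoperimetric inequality.
\end{abstract}

\section{Introduction}

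The classical PAC-Bayesian bounds \citep{mcallester,catoni} charge an aggregation
distribution $\rho$ for its Kullback-Leibler divergence $\KL(\rho,\pi)$ to a prior $\pi$. In
a model of dimension $d$, the good parameters have prior mass exponentially small in $d$. The
proofs therefore need the empirical risk to be accurate at a fixed parameter with
exponentially small failure probability. Dependent and heavy-tailed observations seldom
offer such a guarantee.
\medskip

\citet{ag} called such observations \emph{hostile}. Extending an argument of \citet{begin},
they proved a bound whose only input is a moment $\mathcal M$, of order $q$, of the deviation
of the empirical risk at a fixed parameter. This covers time series of which nothing is known
but covariances. However, their complexity term is at least $\exp(\KL(\rho,\pi)/q)$. The
resulting rate is $\mathcal M^{1/(q+d)}$, which is $n^{-1/(d+2)}$ when only a variance is
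available. For general losses this cannot be improved (Remark~\ref{rmk-nonconvex}). Their
regression and autoregression examples, however, have convex losses, and their argument makes
no use of this.
\medskip

Three lines of work bear on whether convexity helps.
\begin{itemize}
\item Kullback-Leibler bounds are known for heavy tails under independence or a martingale
structure \citep{holland,haddouche}, and for weakly dependent or regenerative processes
\citep{aw,banerjee}. Heavy-tailed mixing sequences have also been treated by the small-ball
method \citep{roy} and by median-of-means \citep{lovas}. All these results use much more of
the joint law of the sample than a low moment of the empirical risk.
\item The \emph{convexity lemma} of asymptotic statistics says that pointwise convergence of
random convex functions implies convergence of their minimizers \citep{hjort}. It allows any
dependence. Any general quantitative version of it must be exponentially bad in $d$
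(Proposition~\ref{prop-erm}).
\item In bandit convex optimization, \citet{bubeck} and \citet{lattimore} constructed
\emph{exploratory distributions}. These detect, at a cost polynomial in $d$, a convex function
that dips below the minimum of a given one. They concern the minimal value and do not produce
a parameter of small risk. Our idea of testing a convex function on the boundary of a fixed
convex set has a precedent in Lattimore's construction.
\end{itemize}

This paper determines what can be learned with a convex loss from pointwise deviations
alone. We state the two main results here, together with the proof of the first one from a
geometric lemma.
\medskip

Let $\Theta\subset\RR^d$ be convex with nonempty interior. The observations $Z_1,\dots,Z_n$
have an arbitrary joint law. Throughout, the losses $\ell_i(\theta)=\ell(\theta,Z_i)$ are
jointly measurable, nonnegative, integrable and \emph{convex in $\theta$}. They need not be
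bounded, Lipschitz or smooth. Put
$$
r_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad R(\theta)=\E[r_n(\theta)].
$$
The prior $\pi$ is a probability measure on $\Theta$ with a log-concave density. For
$\lambda>0$, the Gibbs posterior and its mean are
$$
\hat\rho_\lambda(\dd\theta)\propto e^{-\lambda r_n(\theta)}\pi(\dd\theta),\qquad
\hat\theta_\lambda=\int\theta\,\hat\rho_\lambda(\dd\theta).
$$
We write $|\cdot|$ for the Euclidean norm and $\BB$ for its open unit ball. The letters $c$
and $C$ denote positive universal constants, whose value may change. Two quantities govern the
bound.

\begin{dfn}
The empirical risk is $(\varepsilon,\eta)$-accurate if
$$
\sup_{\theta\in\Theta}\ \P\bigl(|r_n(\theta)-R(\theta)|>\varepsilon\bigr)\le\eta .
$$
\end{dfn}

\begin{dfn}
Let $\psi_d\geq1$ be the smallest number with the following property. For every probability
measure $Q$ on $\RR^{d+1}$ with a log-concave density and covariance at most $s^2I$, and every
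measurable set $A$,
\begin{equation}\label{eq-kls}
\min\{Q(A),1-Q(A)\}\le\psi_d\,s\,\liminf_{u\downarrow0}\frac{Q((A+u\BB)\setminus A)}{u}.
\end{equation}
\end{dfn}

This is the isoperimetric constant of \citet{kls}. \citet[Theorem 1.2]{klartag} proved that
$\psi_d\le C\sqrt{\log(d+1)}$, and this is the only bound we use. The recent preprints of
\citet{bkl} and \citet{bk} give $\psi_d\le C$, in which case $\psi_d$ can be absorbed into the
constants everywhere below.

\begin{thm}\label{thm-main}
Assume that $r_n$ is $(\varepsilon,\eta)$-accurate, and fix $\lambda>0$. With probability at
least $1-750\,d\,\psi_d\,e^{3\lambda\varepsilon}\eta$,
\begin{equation}\label{eq-main}
R(\hat\theta_\lambda)\le\int r_n\dd\hat\rho_\lambda+\varepsilon+\frac1\lambda
\le\inf_\rho\left\{\int R\dd\rho+\frac{\KL(\rho,\pi)}{\lambda}\right\}
+2\varepsilon+\frac2\lambda .
\end{equation}
If $\Theta$ is bounded and $\pi$ is uniform, then with the same probability
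\begin{equation}\label{eq-uniform}
R(\hat\theta_\lambda)\le\inf_\Theta R+2\varepsilon+\frac{d+1}{\lambda}.
\end{equation}
\end{thm}

A union bound or a change of measure would require $\eta$ to be exponentially small in $d$.
Here $\eta$ of order $1/(d\psi_d)$ is enough. The first inequality in~\eqref{eq-main} is an
empirical certificate that contains no divergence at all.
\medskip

To state optimality, let $\mathcal E_d(\varepsilon,\eta)$ be the infimum of the numbers $x$
with the following property. For every bounded $\Theta\subset\RR^d$ and every convex loss,
there is an estimator $\hat\theta$ such that $\P(R(\hat\theta)\le\inf_\Theta R+x)\ge9/10$ under
every law of the data for which $r_n$ is $(\varepsilon,\eta)$-accurate.

\begin{thm}\label{thm-minimax}
Let $d\ge1$, $\varepsilon>0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\eta\le c\,d^{-2}$, then
$$
c\,\varepsilon\left(1+\frac{d}{\log(1/\eta)}\right)\le\mathcal E_d(\varepsilon,\eta)
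\le C\,\varepsilon\left(1+\frac{d}{\log(1/\eta)}\right).
$$
\item[(ii)] If $\eta\le c/(d\psi_d)$, then
$\mathcal E_d(\varepsilon,\eta)\le(d+3)\varepsilon$. For every $\eta$,
$\mathcal E_d(\varepsilon,\eta)\ge2^{\lfloor\eta d\rfloor-1}\varepsilon$.
\end{enumerate}
The upper bounds are attained by $\hat\theta_\lambda$ with the uniform prior.
\end{thm}

Part (i) gives the exact order of the minimax risk. Part (ii) shows that, up to logarithmic
factors, $1/d$ is the failure probability at which the cost of the dimension stops being
polynomial.
\medskip

We will use the following standard facts about a log-concave probability density $e^{-U}$ on
$\RR^m$.
\begin{enumerate}
\item[(F1)] Every closed half-space that contains the barycenter has probability at least
$1/e$. This is Gr\"unbaum's inequality \citep[see][Section 5]{lv}.
\item[(F2)] Marginals are log-concave \citep{prekopa}. A log-concave density on $\RR$ with
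variance $\sigma^2$ is bounded by $1/\sigma$ \citep[Section 5]{lv}.
\item[(F3)] $\int Ue^{-U}\le\inf U+m$ \citep{fradelizi}.
\end{enumerate}
To check (F3), fix $z_0$ with $U(z_0)<\infty$, and $t\in(0,1)$. Convexity and Jensen's
inequality give
$1=t^m\int e^{-U(z_0+t(z-z_0))}\dd z\ge t^m\exp\{(1-t)(\int Ue^{-U}-U(z_0))\}$, and we let
$t\to1$.
\medskip

The geometric lemma says that a random convex set which rarely contains any given point outside
a fixed convex set has little mass outside it. The total mass of the outside plays no role, and
may be infinite.

\begin{lem}\label{lem-escape}
Let $\mu$ be a measure on $\RR^{d+1}$ with a log-concave density, and let $A$ be a convex set
with $0<\mu(A)<\infty$. Let $L$ be a random convex set, with a jointly measurable indicator and
$0<\mu(L)<\infty$. Assume that $\P(z\in L)\le\eta$ for every $z\notin A$. Then, for any
$\tau\in(0,1]$,
$$
\E\left[\frac{\mu(L\setminus A)}{\mu(L)}\,\mathbf 1\{\mu(L\cap A)\ge\tau\mu(A)\}\right]
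\le48\,(d+1)\,\psi_d\,\tau^{-3/2}\,\eta .
$$
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We pass to epigraphs. Equip $\Theta\times\RR$ with the log-concave measure
$\mu(\dd\theta,\dd t)=\pi(\dd\theta)\,\lambda e^{-\lambda t}\dd t$. The epigraph of a function
$f$ has measure $\int e^{-\lambda f}\dd\pi$. Put $R^\pm=R\pm\varepsilon$, and let $A^+$, $A^-$
and $L$ be the epigraphs of $R^+$, $R^-$ and $r_n$. Then $A^+\subset A^-$, and
$\kappa:=\mu(A^-)/\mu(A^+)=e^{2\lambda\varepsilon}$. By accuracy,
$$
\P(z\notin L)\le\eta\ \text{ for }z\in A^+,\qquad
\P(z\in L)\le\eta\ \text{ for }z\notin A^- .
$$
The first bound gives $\E\mu(A^+\setminus L)\le\eta\mu(A^+)$. By Markov's inequality, the event
$G=\{\mu(L\cap A^+)\ge\mu(A^+)/2\}$ has probability at least $1-2\eta$.

Apply Lemma~\ref{lem-escape} with $A=A^-$ and $\tau=1/(2\kappa)$, and use Markov's inequality
again. Outside an event of probability at most
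\begin{equation}\label{eq-failure}
2\eta+48e\,(d+1)\,\psi_d\,(2\kappa)^{3/2}\eta\le749\,d\,\psi_d\,\kappa^{3/2}\eta,
\end{equation}
$G$ holds and $\mu(L\setminus A^-)<\mu(L)/e$. We now work on this good event.

The normalized restriction of $\mu$ to $L$ is log-concave. It is the law of
$(\theta,r_n(\theta)+T/\lambda)$, where $\theta\sim\hat\rho_\lambda$ and $T$ is an independent
standard exponential variable. Its barycenter is therefore
$$
\bar z=\left(\hat\theta_\lambda,\ \int r_n\dd\hat\rho_\lambda+\frac1\lambda\right).
$$
Suppose that $\bar z\notin A^-$. Since $A^-$ is convex, some closed half-space containing
$\bar z$ meets $A^-$ in a null set. Then (F1) gives $\mu(L\setminus A^-)\ge\mu(L)/e$, a
contradiction. So $\bar z\in A^-$, which is the first inequality in~\eqref{eq-main}.

For the second, recall the variational formula
$-\log\int e^{-\lambda f}\dd\pi=\inf_\rho\{\lambda\int f\dd\rho+\KL(\rho,\pi)\}$, where the
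infimum is attained at the Gibbs measure. On $G$ it gives
$$
\int r_n\dd\hat\rho_\lambda\le-\frac{\log\mu(L)}{\lambda}
\le-\frac{\log(\mu(A^+)/2)}{\lambda}
=\inf_\rho\left\{\int R\dd\rho+\frac{\KL(\rho,\pi)}{\lambda}\right\}
+\varepsilon+\frac{\log2}{\lambda}.
$$

Finally, let $\pi$ be uniform. By (F3),
$\int r_n\dd\hat\rho_\lambda\le\inf r_n+d/\lambda$. Take a deterministic sequence with
$R(\theta_j)\to\inf R$. With probability at least $1-\eta$ we have
$r_n(\theta_j)\le R(\theta_j)+\varepsilon$ for infinitely many $j$, and then
$\inf r_n\le\inf R+\varepsilon$. Adding this $\eta$ to~\eqref{eq-failure}
proves~\eqref{eq-uniform}.
\end{proof}

Section~\ref{sec-boundary} proves Lemma~\ref{lem-escape} and gives a dimension-free variant of
Theorem~\ref{thm-main}. Section~\ref{sec-deviations} derives bounds under moment assumptions,
for independent data and for time series. Section~\ref{sec-lower} proves
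Theorem~\ref{thm-minimax} and a lower bound for stationary sequences with summable correlations.

\section{Calculation of the boundary term}\label{sec-boundary}

By isoperimetry, a convex set $L$ cannot have much mass on both sides of the boundary of $A$
unless it covers a fair part of that boundary. The boundary is deterministic, so $L$ covers on
average at most a fraction $\eta$ of it. In suitable coordinates, its total size is
$O(d)\mu(A)$. The proof makes these three statements precise.

\begin{proof}[Proof of Lemma~\ref{lem-escape}]
Put $m=d+1$. The statement is invariant under affine maps and under scaling of $\mu$. We may
thus assume that $\mu(A)=1$ and that the restriction $\mu|_A$ has mean zero and identity
covariance. Let $e^{-U}$ be the density of $\mu$.
\medskip

\emph{Step 1: $A$ contains $\BB/2$.} Let $v$ be a unit vector such that
$h=\sup_{z\in A}\ip vz$ is finite. Under $\mu|_A$, the variable $h-\ip vz$ is nonnegative and
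has mean $h$. By (F2) its density is at most $1$, so its mean is at least $1/2$. Thus
$h\ge1/2$ for all $v$, and the claim follows by convexity. Consequently
$$
(A+u\BB)\setminus A\ \subset\ S_u:=((1+2u)A)\setminus A .
$$

\emph{Step 2: the shell $S_u$ is small.} By Jensen's inequality and (F3), both applied to
$\mu|_A$, we have $U(0)\le\inf_AU+m$. For $z\in A$ and $u>0$, convexity then gives
$$
U((1+u)z)\ge U(z)+u\,(U(z)-U(0))\ge U(z)-um .
$$
Hence $\mu((1+u)A)\le(1+u)^me^{um}\le e^{2um}$, and $\mu(S_u)\le e^{4um}-1$. Define
$$
b(L)=\liminf_{j\to\infty}\ j\,\mu(L\cap S_{1/j}).
$$
The shells are deterministic and disjoint from $A$. By Fubini's theorem and Fatou's lemma,
\begin{equation}\label{eq-b}
\E\,b(L)\le4m\eta .
\end{equation}

\emph{Step 3: isoperimetry.} Fix a realization of $L$ with $a:=\mu(L\cap A)\ge\tau$, and put
$w=\min\{a,\mu(L\setminus A)\}$. There is a convex set $L'$ such that
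$$
L\cap A\subset L'\subset L,\qquad\mu(L')=a+w .
$$
Indeed, if $\mu(L\setminus A)\le a$, take $L'=L$. Otherwise take $L'=L\cap sA$ for a suitable
$s>1$. Such an $s$ exists because $s\mapsto\mu(L\cap sA)$ is continuous on $[1,\infty)$ and
increases from $a$ to $\mu(L)$.

Let $Q=\mu|_{L'}/(a+w)$, which is log-concave. We first bound its covariance. For a unit vector
$v$, Chebyshev's inequality gives
$\mu(A\cap\{|\ip vz|>\sqrt{2/\tau}\})\le\tau/2\le a/2$. Therefore
$$
Q\bigl(|\ip vz|\le\sqrt{2/\tau}\bigr)\ge\frac{a/2}{a+w}\ge\frac14 .
$$
By (F2), the standard deviation of $\ip vz$ under $Q$ is at most
$8\sqrt{2/\tau}\le12/\sqrt\tau$.

Now apply~\eqref{eq-kls} to $Q$ and $A$. The left-hand side is $w/(a+w)$. By Step~1, the lower
limit on the right is at most $b(L)/(a+w)$. Thus $w\le12\psi_d\tau^{-1/2}b(L)$, and
$$
\frac{\mu(L\setminus A)}{\mu(L)}\le\frac wa\le12\,\psi_d\,\tau^{-3/2}\,b(L).
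$$
Take expectations and use~\eqref{eq-b}.
\end{proof}

When the risk is bounded, the dimension can be removed from the confidence level. It suffices
to lower the epigraph instead of dilating it.

\begin{prop}\label{prop-free}
Assume that $r_n$ is $(\varepsilon,\eta)$-accurate and that $R\le B$ on $\Theta$.
Then~\eqref{eq-main} holds with probability at least
$1-(2+6\lambda Be^{2\lambda\varepsilon})\eta$.
\end{prop}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm-main}. Let $A_s$ be the epigraph of $R^--s$,
and let $h(s)=\mu(L\cap A_s)$. The set $\{(z,s):z\in L\cap A_s\}$ is convex, so $h$ is
log-concave by Pr\'ekopa's theorem. Since $r_n\ge0$, we have $h(B)=\mu(L)$. On $G$, for
$0<s\le B$,
$$
\frac{\mu(L\setminus A^-)}{\mu(L)}\le\log\frac{h(B)}{h(0)}\le\frac Bs\log\frac{h(s)}{h(0)}
\le\frac{2\kappa B}{s}\cdot\frac{h(s)-h(0)}{\mu(A^-)} .
$$
Moreover $\E[h(s)-h(0)]\le\eta(e^{\lambda s}-1)\mu(A^-)$. Letting $s\to0$, we see that the
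expectation of the left-hand side on $G$ is at most $2\kappa\lambda B\eta$. Use this bound in
place of Lemma~\ref{lem-escape}.
\end{proof}

\begin{rmk}\label{rmk-envelope}
The proof of the first inequality in~\eqref{eq-main} did not use the particular form of
$R^\pm$. Also, subtracting a random constant $\xi$ from $r_n$ does not change
$\hat\rho_\lambda$. So let $R^-\le R^+$ be any finite convex functions that are bounded below,
and assume that $\P(R^-(\theta)\le r_n(\theta)-\xi\le R^+(\theta))\ge1-\eta$ for each $\theta$.
Put $\kappa=\int e^{-\lambda R^-}\dd\pi/\int e^{-\lambda R^+}\dd\pi$. Then, with probability at
least $1-750\,d\psi_d\kappa^{3/2}\eta$,
$$
R^-(\hat\theta_\lambda)\le\int r_n\dd\hat\rho_\lambda-\xi+\frac1\lambda .
$$
\end{rmk}

\section{Bounding the deviations}\label{sec-deviations}

The data enter Theorem~\ref{thm-main} only through a deviation inequality for a single real
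random variable. The simplest source of such an inequality is a moment.

\begin{coro}\label{coro-moment}
Fix $q\ge1$ and $\delta\in(0,1)$. Assume that $\E|r_n(\theta)-R(\theta)|^q\le M$ for every
$\theta$. Put
$$
\varepsilon=e\left(\frac{750\,d\,\psi_d\,M}{\delta}\right)^{1/q},\qquad
\lambda=\frac{q}{3\varepsilon}.
$$
With probability at least $1-\delta$,
\begin{equation}\label{eq-moment}
R(\hat\theta_\lambda)\le\inf_\rho\left\{\int R\dd\rho
+\left(8+\frac{3\KL(\rho,\pi)}{q}\right)\varepsilon\right\}.
\end{equation}
For the uniform prior on a bounded set, with the same probability,
\begin{equation}\label{eq-moment-uniform}
R(\hat\theta_\lambda)-\inf_\Theta R\le
C\left(1+\frac dq\right)\left(\frac{d\,\psi_d\,M}{\delta}\right)^{1/q}.
\end{equation}
\end{coro}

\begin{proof}
By Markov's inequality, $r_n$ is $(\varepsilon,M/\varepsilon^q)$-accurate. The failure
probability in Theorem~\ref{thm-main} is then $750\,d\psi_de^qM/\varepsilon^q=\delta$.
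\end{proof}

In the bound of \citet{ag}, the factor $(M/\delta)^{1/q}$ multiplies
$\|\dd\rho/\dd\pi\|_{L^p(\pi)}$, where $1/p+1/q=1$. By Jensen's inequality this norm is at least
$\exp(\KL(\rho,\pi)/q)$. In~\eqref{eq-moment} the exponential is replaced by a linear function,
at the cost of a factor $(d\psi_d)^{1/q}$. Besides convexity, there is one other difference
between the assumptions: our moment is a supremum over $\theta$, whereas theirs is an average
under $\pi$.

If $R\le B$, there is also a bound in which $d$ does not appear. Take
$\varepsilon=(47BM/\delta)^{1/(q+1)}$ and $\lambda=1/\varepsilon$. With probability at least
$1-\delta$,
$$
R(\hat\theta_\lambda)\le\inf_\rho\left\{\int R\dd\rho
+\bigl(4+\KL(\rho,\pi)\bigr)\left(\frac{47BM}{\delta}\right)^{1/(q+1)}\right\}.
$$
This is trivial if $\varepsilon>B$, and follows from Proposition~\ref{prop-free} otherwise.
\medskip

In the rest of this section, $\Theta$ is bounded and $\pi$ is uniform.

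\subsection{The i.i.d.\ setting}

We first check that nothing is lost on friendly data. Assume that the observations are i.i.d.\
and that each $\ell_i(\theta)$ is sub-Gaussian with parameter $\sigma^2$. We can then take
$M^{1/q}=C\sigma\sqrt{q/n}$ for every $q\ge1$. With $q=d+\log(1/\delta)$,
inequality~\eqref{eq-moment-uniform} gives the classical rate
$$
R(\hat\theta_\lambda)-\inf_\Theta R\le C\sigma\sqrt{\frac{d+\log(1/\delta)}{n}} .
$$
A moment of even order $k$ does not change if the observations are only $k$-wise independent.
In that case, for $\log(2d/\delta)\le k\le d$, the choice $q=k$ gives excess risk at most
$C\sigma d/\sqrt{kn}$.

\subsection{Dependent observations}

Now let $(Z_i)_{i\in\mathbb Z}$ be stationary. Following \citet{ag}, we only measure the
dependence between two single observations:
$$
\alpha_j=\sup\bigl\{|\P(E\cap F)-\P(E)\P(F)|:\ E\in\sigma(Z_0),\ F\in\sigma(Z_j)\bigr\}.
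$$
Nothing is assumed about three or more observations, so blocking and coupling are not available.

\begin{coro}\label{coro-series}
Fix $s>2$ and $\delta\in(0,1)$, and assume that
$$
\nu:=8\,\sup_{\theta\in\Theta}\bigl(\E[\ell_0(\theta)^s]\bigr)^{2/s}
\sum_{j\in\mathbb Z}\alpha_j^{1-2/s}<\infty .
$$
Choose $\lambda$ as in Corollary~\ref{coro-moment}, with $q=2$ and $M=\nu/n$. With probability
at least $1-\delta$,
$$
R(\hat\theta_\lambda)-\inf_\Theta R\le C\sqrt{\frac{d^3\,\psi_d\,\nu}{n\delta}} .
$$
\end{coro}

\begin{proof}
Davydov's inequality \citep[see][]{doukhan} gives
$|{\rm Cov}(\ell_0(\theta),\ell_j(\theta))|\le8\alpha_j^{1-2/s}\|\ell_0(\theta)\|_s^2$.
Summing over pairs, we get $\Var(r_n(\theta))\le\nu/n$. Apply~\eqref{eq-moment-uniform}.
\end{proof}

\begin{exm}
Consider autoregression, with $X_i=(1,Y_{i-1},\dots,Y_{i-d+1})$, $Z_i=(X_i,Y_i)$ and
$\Theta\subset\{\|\theta\|_1\le b\}$. Let $\ell_i(\theta)=\varphi(Y_i-\ip\theta{X_i})$, where
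$\varphi$ is convex and $0\le\varphi(y)\le|y|^p$ for some $p\ge1$. Then
$$
\|\ell_0(\theta)\|_s\le\bigl(b+(1+b)\|Y_0\|_{ps}\bigr)^p .
$$
With $p=2$ and $s=3$ we need $\E Y_0^6<\infty$ and $\sum_j\alpha_j^{1/3}<\infty$. These are the
assumptions under which \citet{ag} obtained $n^{-1/4}$ for $d=2$. We obtain $n^{-1/2}$ for
every $d$. The case $p=1$ covers the absolute and quantile losses. It needs only a moment of
order $s>2$, and no condition on the density of the noise or on the design.
\end{exm}

To our knowledge, no parametric rate with polynomial dependence on $d$ was known for general
convex losses under such assumptions. Fast rates are also available, under a Bernstein condition
that involves only the variance.

\begin{coro}
Assume that $R$ has a minimizer $\theta^*\in\Theta$, and that for every $\theta$
$$
\Var\bigl(r_n(\theta)-r_n(\theta^*)\bigr)\le\frac Vn\bigl(R(\theta)-R(\theta^*)\bigr).
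$$
Take $\lambda=c\,n\delta/(d^2\psi_dV)$. With probability at least $1-\delta$,
$$
R(\hat\theta_\lambda)-R(\theta^*)\le\frac{C\,d^3\,\psi_d\,V}{n\delta}.
$$
\end{coro}

\begin{proof}
Put $\Delta=R-R(\theta^*)$, $\gamma=1/(2d)$ and $\varepsilon=1/\lambda$. We use
Remark~\ref{rmk-envelope} with $\xi=r_n(\theta^*)$ and
$R^\pm=(1\pm\gamma)\Delta\pm\varepsilon$. Since
$(\varepsilon+\gamma\Delta)^2\ge4\varepsilon\gamma\Delta$, Chebyshev's inequality allows
$\eta=dV/(2n\varepsilon)$.

Let $t=(1-\gamma)/(1+\gamma)$. By convexity,
$\Delta(\theta^*+t(\theta-\theta^*))\le t\Delta(\theta)$. A change of variables, as in
\citet{ac}, then gives
$$
\int e^{-\lambda(1+\gamma)\Delta}\dd\pi\ge t^d\int e^{-\lambda(1-\gamma)\Delta}\dd\pi .
$$
So $\kappa\le e^2t^{-d}\le3e^2$, and the failure probability is at most $\delta$ for $c$ small
enough. By (F3), $\int r_n\dd\hat\rho_\lambda-\xi\le d/\lambda$. We conclude that
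$(1-\gamma)\Delta(\hat\theta_\lambda)\le(d+2)\varepsilon$.
\end{proof}

\section{Optimality of the aggregate and lower bounds}\label{sec-lower}

In the first constructions of this section, all $n$ observations are equal to one random convex
function $r_n$. This is allowed, since the classes under study are defined by pointwise
deviations alone. Weakly dependent sequences are treated in Theorem~\ref{thm-stationary}.
\medskip

The main construction has two narrow dips. One belongs to the risk, the other is an accident of
the sample, and the statistician cannot tell which is which. Narrow dips in convex functions are
also used for lower bounds in bandit optimization \citep{bls}.

\begin{prop}\label{prop-dips}
Let $m\ge1$ be an integer and let $\varepsilon>0$. There are a bounded convex set
$\Theta\subset\RR^d$ and a finite family of laws such that, under each law and for each $\theta$,
$$
\P(|r_n(\theta)-R(\theta)|>\varepsilon)\le e^{-m},\qquad
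\E|r_n(\theta)-R(\theta)|^m\le\varepsilon^m .
$$
For every estimator, one of these laws gives
$R(\hat\theta)-\inf_\Theta R\ge c\,\varepsilon(1+d/m)$ with probability at least $1/4$.
\end{prop}

\begin{proof}
Suppose first that $d\ge8m$, and put $a=2m/d\le1/4$. Let
$\Theta=\{\theta\in\RR_+^d:\sum_j\theta_j\le1\}$. For a set $S$ of $m$ coordinates, define the
concave function
$$
\phi_S(\theta)=m\min_{j\in S}\theta_j .
$$
The laws are indexed by a set $S$ of $m$ coordinates. Given $S$, draw $T$ uniformly among the
$m$-subsets of its complement, and observe
$$
r_n=1-\phi_S-\phi_T .
$$
Since $\phi_S+\phi_T\le\sum_j\theta_j\le1$, this convex function takes values in $[0,1]$. For
fixed $\theta$, Maclaurin's inequality for elementary symmetric means gives
$$
\E\,\phi_T(\theta)^m\le m^m\,\E\prod_{j\in T}\theta_j\le\left(\frac{m}{d-m}\right)^m\le a^m .
$$
In particular $0\le\E\phi_T(\theta)\le a$. Since $r_n-R=\E\phi_T-\phi_T$, we obtain
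$$
\P(|r_n(\theta)-R(\theta)|>ea)\le\P(\phi_T(\theta)>ea)\le e^{-m},\qquad
\|r_n(\theta)-R(\theta)\|_m\le2a .
$$
The risk vanishes at the uniform vector on $S$, and $R\ge1-\phi_S-a$ everywhere.

Now draw $S$ uniformly. The pair $(S,T)$ is exchangeable, and the observation is symmetric in
$S$ and $T$. As $\phi_S(\hat\theta)+\phi_T(\hat\theta)\le1$, we have
$\phi_S(\hat\theta)\le1/2$ with probability at least $1/2$. On that event
$R(\hat\theta)\ge1/4$. The same therefore holds for some fixed $S$. After multiplying the loss
by $\varepsilon/(ea)$, the excess risk is at least $\varepsilon d/(8em)$.

If $d<8m$, a lower bound of $c\varepsilon$ suffices. Let $\Theta=[-1,1]^d$ and $s\in\{-1,1\}$.
Observe $r_n(\theta)=\varepsilon(1+\zeta s\theta_1)$, where $\zeta$ is uniform on $\{0,1\}$.
Then $|r_n-R|\le\varepsilon/2$, and the excess risk is $\varepsilon(1+s\hat\theta_1)/2$. When
$\zeta=0$ the observation does not depend on $s$. So for one value of $s$ the excess risk is at
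least $\varepsilon/2$ with probability at least $1/4$.
\end{proof}

Taking $m=\lceil q\rceil$, we see that no estimator does better than $c(1+d/q)M^{1/q}$ under the
assumption of Corollary~\ref{coro-moment}. At constant confidence,
\eqref{eq-moment-uniform} is thus optimal in $M$ for every $q$. It is optimal jointly in $M$,
$d$ and $q$ as soon as $q\ge\log d$.

\begin{proof}[Proof of Theorem~\ref{thm-minimax}]
For the upper bound in (i), use~\eqref{eq-uniform} with
$\lambda=\log(1/\eta)/(9\varepsilon)$. The failure probability is $750\,d\psi_d\eta^{2/3}$. By
Klartag's bound, this is at most $1/10$ when $\eta\le cd^{-2}$. The lower bound in (i) is
Proposition~\ref{prop-dips} with $m=\lceil\log(1/\eta)\rceil$. The upper bound in (ii)
is~\eqref{eq-uniform} with $\lambda=1/\varepsilon$.

It remains to prove the lower bound in (ii). Let $S$ be a uniformly random subset of
$\{1,\dots,d\}$, and put $N(x)=\E\max_{j\in S}|x_j|$, with $\max\emptyset=0$. Let $N_j^0$ and
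$N_j^1$ be the same expectation conditioned on $j\notin S$ and on $j\in S$, respectively. These
functions are convex, and $N=(N_j^0+N_j^1)/2$.

Let $\Theta=[-1,1]^d$, and index the laws by $w\in\{-1,1\}^d$. Observe
$$
r_n(\theta)=N_J^\zeta(\theta-w),
$$
where $J$ and $\zeta$ are independent and uniform on $\{1,\dots,d\}$ and $\{0,1\}$. Then
$R(\theta)=N(\theta-w)$ and $\inf R=0$.

Put $k=\lfloor\eta d\rfloor$. Fix $\theta$, and rank the coordinates by decreasing
$|\theta_j-w_j|$, breaking ties arbitrarily. Adding $j$ to $S$ changes the maximum by at most
$2$, and only if $S$ contains no coordinate ranked before $j$. So if $J$ is not among the first
$k$ coordinates, then $|r_n(\theta)-R(\theta)|\le2^{-k}$. Hence $r_n$ is
$(2^{-k},\eta)$-accurate.

When $\zeta=0$, the observation does not depend on $w_J$. For uniform $w$, we thus have
$|\hat\theta_J-w_J|\ge1$ with probability at least $1/4$. On that event $R(\hat\theta)\ge1/2$.
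It remains to multiply the loss by $2^k\varepsilon$.
\end{proof}

The next result shows that the posterior mean cannot be replaced by the empirical risk
minimizer. It adapts a construction of \citet{feldman}. Here and below, we use that a uniform
point $s$ on the unit sphere of $\RR^k$ satisfies $\P(\ip us>x)\le e^{-kx^2/2}$ for $|u|\le1$
and $x>0$ \citep{ball}.

\begin{prop}\label{prop-erm}
Let $d\ge2$ and $\varepsilon=e^{-d/8}$. There is a convex problem on the closed unit ball whose
empirical risk is $(2\varepsilon,\varepsilon)$-accurate, and whose unique empirical risk
minimizer always has excess risk at least $1-\varepsilon$.
\end{prop}

\begin{proof}
Draw $v$ uniformly on the sphere, and let
$$
r_n(\theta)=\varepsilon(1-\ip v\theta)
+\sup\bigl\{(2\ip a\theta-1)_+:\ |a|=1,\ \ip av\le1/2\bigr\}.
$$
This function is nonnegative and vanishes only at $v$. Put $g(\theta)=(2|\theta|-1)_+$. The
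supremum always lies in $[0,g(\theta)]$. It equals $g(\theta)$ unless
$\ip v\theta>|\theta|/2$, an event of probability at most $\varepsilon$. Hence
$g\le R\le g+\varepsilon$, and $g(\theta)\le r_n(\theta)\le g(\theta)+2\varepsilon$ with
probability at least $1-\varepsilon$. Finally, $R(v)\ge1$ and $R(0)=\varepsilon$.
\end{proof}

\begin{rmk}\label{rmk-nonconvex}
Convexity cannot be dropped either. Let $\Theta=\{1,\dots,N\}$ with $N\ge3$ and the uniform
prior, and put $\gamma=N^{-1/d}$. Given $w\in\Theta$, draw $J$ uniformly among the other points,
and observe $r_n(\theta)=\gamma\mathbf 1\{\theta\notin\{w,J\}\}$. The complexity condition
$\pi(R\le\inf R+x)\ge x^d$ of \citet{ag} holds for $0<x\le1$. The moments of order $q$ are at
most $M=4\gamma^{q+d}$. By symmetry between $w$ and $J$, every estimator has, for some $w$,
excess risk at least $\gamma/2$ with probability at least $1/2$. So their rate $M^{1/(q+d)}$ is
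optimal for general losses.
\end{rmk}

We finally show that a factor of order $d$, rather than $\sqrt d$, is also needed for stationary
sequences with weak pairwise dependence. Let $\varrho_j$ be the largest correlation between a
square-integrable function of $Z_0$ and one of $Z_j$. Recall that $\alpha_j\le\varrho_j/4$.

\begin{thm}\label{thm-stationary}
Let $d\ge7$ and $n\ge d^2$. There are a bounded convex set $\Theta\subset\RR^d$ and a convex
loss with the following property. For every estimator, there is a stationary sequence such that
$$
\sup_{\theta\in\Theta}\Var(\ell_0(\theta))\le1,\qquad\sum_{j\ge1}\varrho_j\le1,\qquad
\P\left(R(\hat\theta)-\inf_\Theta R\ge\frac{c\,d}{\sqrt{n\log n}}\right)\ge\frac14 .
$$
\end{thm}

For such sequences $\Var(r_n(\theta))\le3/n$. So $\hat\theta_\lambda$ achieves
$C\sqrt{d^3\psi_d/n}$ at constant confidence. The loss constructed below has a Lipschitz constant
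polynomial in $n$. If the data were independent, median-of-means on a net would therefore achieve
$C\sqrt{d\log(n)/n}$.

\begin{proof}[Proof of Theorem~\ref{thm-stationary}]
Put $k=\lfloor(d-1)/2\rfloor\ge3$, and let $\mathbb S$ be the unit sphere of $\RR^k$. Set
$$
p=\frac{k^2}{8n},\qquad h=12\sqrt{\frac{\log n}{k}} .
$$

\emph{Step 1: hiding a direction.} For $v\in\mathbb S$, we define a law $P_v$ of a pair
$W=(a,\Gamma)$.
\begin{itemize}
\item With probability $p$, draw $a$ uniformly on $\{a\in\mathbb S:\ip av=-1/k\}$. Then draw
$2n-1$ independent uniform points on $\{s\in\mathbb S:\ip as=-1/k\}$.
\item Otherwise put $a=0$, and draw $2n-1$ independent uniform points on $\mathbb S$.
\end{itemize}
In both cases, $\Gamma$ is the unordered set formed by these points and $v$. Let $P$ be the law
of $W$ when $v$ is itself uniform. In that case the $2n$ points are i.i.d.\ given $a$, and $v$ is
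uniform on $\Gamma$ given $W$.

We claim that, for uniform $v$, the maximal correlation between $v$ and $W$ is at most
$n^{-1/2}$. Consider the operator that maps a function $f$ on $\mathbb S$ to its average over
$\{s:\ip as=t\}$, viewed as a function of $a$. By the Funk--Hecke and Laplace formulas
\citep[Chapter 2]{ah}, it multiplies the spherical harmonics of degree $l$ by
$$
\E\bigl(t+{\rm i}\sqrt{1-t^2}\,\omega\bigr)^l,
$$
where $\omega$ is one coordinate of a uniform point on the unit sphere of $\RR^{k-1}$. For
$t=-1/k$, this multiplier has modulus $1/k$ when $l=1$. For $l\ge2$, its modulus is at most
$\E[t^2+(1-t^2)\omega^2]\le k^{-2}+(k-1)^{-1}\le2/k$. So if $f(v)$ has mean zero and variance one,
$$
\Var\bigl(\E[f(v)\mid W]\bigr)=\Var\Bigl(\frac1{2n}\sum_{s\in\Gamma}f(s)\Bigr)
\le\Var\bigl(\E[f(v)\mid a]\bigr)+\frac1{2n}\le\frac{4p}{k^2}+\frac1{2n}=\frac1n .
$$
This proves the claim.
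\medskip

\emph{Step 2: a convex function with small variance.} For $|x|\le1$, define
$$
g(x,W)=\max\left\{\ip ax,\ \frac{{\rm dist}(x,H_\Gamma)}{h}-1\right\},\qquad
H_\Gamma={\rm conv}(h\overline\BB\cup\Gamma).
$$
Under $P$ we have $\E g(x,W)\ge\E\ip ax=0$ for all $x$. Under $P_v$ we have $\E g(v,W)=-p/k$.
Write $\min_x\E_{P_v}g(x,W)=-\beta$. Then $\beta\ge p/k=k/(8n)$, and by rotation invariance
$\beta$ does not depend on $v$.

We claim that, under $P$ and under every $P_v$,
\begin{equation}\label{eq-var}
\sup_{|x|\le1}\Var(g(x,W))\le\frac{C\log n}{n}.
\end{equation}
Fix $x$. Let $H={\rm conv}(h\overline\BB\cup\{v\})$ in the case of $P_v$, and $H=h\overline\BB$
in the case of $P$. Let $y$ be the projection of $x$ on $H$, and put $D=|x-y|$.

We first show that ${\rm dist}(x,H_\Gamma)=D$ with probability at least $1-2n^{-11}$. This is
clear if $D=0$. Otherwise put $u=(x-y)/D$. The half-space $\{z:\ip uz\le\ip uy\}$ contains $H$,
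so $\ip uy\ge h$. Given $a$, each random point $s$ of $\Gamma$ satisfies
$$
\P(\ip us>h\mid a)\le\exp\bigl(-(k-1)(h-1/k)^2/2\bigr)\le n^{-12}.
$$
If none of these events occurs, the half-space also contains $H_\Gamma$, and the distance is $D$.

Put $\tilde g=\max\{\ip ax,D/h-1\}$. Since $|g-\tilde g|\le1/h\le\sqrt k$, we have
$\E(g-\tilde g)^2\le2kn^{-11}$. So it suffices to bound $\Var(\tilde g)$. If $D\ge2h$, then
$\tilde g$ is constant. If $D<2h$, we can write $x=tv+z$ with $0\le t\le1$ and $|z|\le3h$, and
with $t=0$ in the case of $P$. Then
$$
\Var(\tilde g)\le\E\ip ax^2\le2p\left(\frac1{k^2}+\frac{9h^2}{k-1}\right)\le\frac{C\log n}{n}.
$$
This proves~\eqref{eq-var}.
\medskip

\emph{Step 3: two sequences.} Call \emph{genuine} an i.i.d.\ sequence with law $P_v$, for a fixed
$v$. A \emph{spurious} sequence is built as follows. Cut $\mathbb Z$ into blocks of length $2n$,
with a uniformly random offset. Give each block an independent uniform direction $v'$. Given the
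offset and the directions, draw the terms independently, with law $P_{v'}$ in the block of
direction $v'$.

The spurious sequence is stationary with marginal $P$. Two terms at lag $j$ lie in the same block
with probability $(1-j/(2n))_+$, and are independent otherwise. Within a block, they are
independent given $v'$, so by Step~1 their maximal correlation is at most $1/n$. The maximal
correlation at lag $j$ is therefore at most $(1-j/(2n))_+/n$. The sum of these bounds over
$j\ge1$ is at most $1$.
\medskip

\emph{Step 4: the learning problem.} Let
$$
\Theta=\{(x,x',s)\in\RR^k\times\RR^k\times[0,1]:\ |x|\le s,\ |x'|\le1-s\},
$$
with one more idle coordinate in $[0,1]$ if $d$ is even. An observation is a pair $Z=(W,W')$, and
$$
\ell(\theta,Z)=1+s\,g\Bigl(\frac xs,W\Bigr)+(1-s)\,g\Bigl(\frac{x'}{1-s},W'\Bigr),
$$
where a term with zero weight is read as zero. The perspective of a convex function is convex,
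and $g\ge-1$. So this loss is convex and nonnegative.

The sequences $(W_i)$ and $(W_i')$ are independent. One of them is genuine with direction $v$,
and the other is spurious. Adjoining an independent i.i.d.\ sequence does not increase maximal
correlations, as one sees by integrating it out. So $\sum_{j\ge1}\varrho_j\le1$.
By~\eqref{eq-var}, $\Var(\ell_0(\theta))\le C\log(n)/n$. By Step~2, $\inf R=1-\beta$. The excess
risk is at least $(1-s)\beta$ if the first sequence is genuine, and at least $s\beta$ if the
second is.

Draw $v$ uniformly, and choose the genuine sequence by a fair coin. With probability at least
$1/2$, the indices $1,\dots,n$ fall in a single block. Conditionally on this event, the law of
the sample does not depend on the coin. So the excess risk of any estimator is at least
$\beta/2\ge k/(16n)$ with probability at least $1/4$. The same then holds for some fixed $v$ and
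some fixed outcome of the coin. It remains to divide the loss by $\sqrt{C\log(n)/n}$.
\end{proof}

\section{Discussion and perspectives}

For convex losses, hostile data do not force one to give up the Gibbs posterior or the
Kullback-Leibler divergence. The rate of the law of large numbers at a single parameter is also
the rate of learning, up to a factor polynomial in $d$. Theorem~\ref{thm-minimax} identifies this
factor.

Two questions remain open. First, our bounds match for tail probabilities $\eta\le cd^{-2}$ and
for moments of order $q\ge\log d$, but not for smaller $q$. When only a variance $\sigma^2$ of the
empirical risk is known, we place the minimax risk between $cd\sigma$ and
$Cd^{3/2}\psi_d^{1/2}\sigma$, and we do not know the exact power of $d$. Second, our choice of
$\lambda$ requires a bound on the deviations, as does the posterior of \citet{ag}. It would be
useful to know which assumptions on the process allow $\lambda$ to be chosen from the data.

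\begin{thebibliography}{99}\small

\bibitem[Alquier and Guedj(2018)]{ag}
P.~Alquier and B.~Guedj. Simpler PAC-Bayesian bounds for hostile data.
\emph{Machine Learning}, 107:887--902, 2018.

\bibitem[Alquier and Wintenberger(2012)]{aw}
P.~Alquier and O.~Wintenberger. Model selection for weakly dependent time series forecasting.
\emph{Bernoulli}, 18:883--913, 2012.

\bibitem[Atkinson and Han(2012)]{ah}
K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An
Introduction}. Springer, 2012.

\bibitem[Audibert and Catoni(2010)]{ac}
J.-Y.~Audibert and O.~Catoni. Linear regression through PAC-Bayesian truncation.
arXiv:1010.0072, 2010.

\bibitem[Bakhtiari et~al.(2025)]{bls}
A.~Bakhtiari, T.~Lattimore and C.~Szepesv\'ari. Thompson sampling for bandit convex optimisation.
In \emph{COLT}, 2025.

\bibitem[Balasubramanian and Kasiviswanathan(2026)]{bk}
K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of
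isotropic log-concave measures. arXiv:2610.07728, 2026.

\bibitem[Ball(1997)]{ball}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}.
Cambridge University Press, 1997.

\bibitem[Banerjee and Alquier(2026)]{banerjee}
I.~Banerjee and P.~Alquier. Self-normalized Bernstein inequalities for regenerative processes and
applications to learning without independence. arXiv:2610.30119, 2026.

\bibitem[B\'egin et~al.(2016)]{begin}
L.~B\'egin, P.~Germain, F.~Laviolette and J.-F.~Roy. PAC-Bayesian bounds based on the R\'enyi
divergence. In \emph{AISTATS}, 2016.

\bibitem[Bizeul et~al.(2026)]{bkl}
P.~Bizeul, B.~Klartag and J.~Lehec. Presenting a proof of the Kannan-Lov\'asz-Simonovits
conjecture. arXiv:2610.05474, 2026.

\bibitem[Bubeck and Eldan(2018)]{bubeck}
S.~Bubeck and R.~Eldan. Exploratory distributions for convex functions.
\emph{Mathematical Statistics and Learning}, 1:73--100, 2018.

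\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.

\bibitem[Doukhan(1994)]{doukhan}
P.~Doukhan. \emph{Mixing: Properties and Examples}. Springer, 1994.

\bibitem[Feldman(2016)]{feldman}
V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back.
In \emph{NeurIPS}, 2016.

\bibitem[Fradelizi(1997)]{fradelizi}
M.~Fradelizi. Sections of convex bodies through their centroid.
\emph{Archiv der Mathematik}, 69:515--522, 1997.

\bibitem[Haddouche and Guedj(2023)]{haddouche}
M.~Haddouche and B.~Guedj. PAC-Bayes generalisation bounds for heavy-tailed losses through
supermartingales. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Hjort and Pollard(1993)]{hjort}
N.~L.~Hjort and D.~Pollard. Asymptotics for minimisers of convex processes.
Technical report, 1993. arXiv:1107.3806.

\bibitem[Holland(2019)]{holland}
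M.~J.~Holland. PAC-Bayes under potentially heavy tails. In \emph{NeurIPS}, 2019.

\bibitem[Kannan et~al.(1995)]{kls}
R.~Kannan, L.~Lov\'asz and M.~Simonovits. Isoperimetric problems for convex bodies and a
localization lemma. \emph{Discrete and Computational Geometry}, 13:541--559, 1995.

\bibitem[Klartag(2023)]{klartag}
B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets.
\emph{Ars Inveniendi Analytica}, 2023. arXiv:2303.14938.

\bibitem[Lattimore(2020)]{lattimore}
T.~Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation.
arXiv:2006.00475, 2020.

\bibitem[Lovas and Tukora(2026)]{lovas}
A.~Lovas and M.~Tukora. Robust nonparametric methods for $\alpha$-mixing sequences via
median-of-means. arXiv:2610.15974, 2026.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms.
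\emph{Random Structures and Algorithms}, 30:307--358, 2007.

\bibitem[McAllester(1999)]{mcallester}
D.~McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37:355--363, 1999.

\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem[Roy et~al.(2021)]{roy}
A.~Roy, K.~Balasubramanian and M.~A.~Erdogdu. On empirical risk minimization with dependent and
heavy-tailed data. arXiv:2109.02224, 2021.

\end{thebibliography}

\end{document}
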